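# Atomic Cuts in Parameterized Dynamic Logic — Incompleteness, and Completeness after a Change of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic proof system of Zhang's logic $DL_p$ has no quantifier rules, but its substitution rule lets a proof carry auxiliary parameters and update them by arithmetic expressions. We ask whether this makes quantified cut formulas unnecessary. Our setting is partial correctness of integer *While* programs with $+,-,\times,/$ and quantifier-free guards, with all valid arithmetic sequents as axioms. In general the answer is no: a valid sequent about Euclid's algorithm has no cyclic proof whose cuts are quantifier-free arithmetic formulas. Yet after a surjective change of parameters that depends only on their number, every valid partial correctness sequent has a proof with only atomic cuts. No change is needed if the program is linear or the initial configuration has no parameters. The positive results rest on a normal form. The reachable states of any program are the projection of an inductive system of quadratic inequalities, whose auxiliary variables are initialized primitive recursively and then updated by fixed expressions, once per step.

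**Keywords:** Dynamic Logic · Cyclic Proof · Cut Elimination · Auxiliary Variables

## 1 Introduction

### 1.1 Background and Motivations

Parameterized dynamic logic [17] proves $\sigma:[\alpha]\phi$ by executing the program $\alpha$ on a symbolic configuration $\sigma$ and closing loops with back-links. The summation example of [17] uses no quantified invariant. It introduces a parameter $m$ that counts iterations, closes the cycle with the substitution $[m+1/m]$, and cuts only on quantifier-free formulas. That paper leaves completeness and cut-freeness open, noting that provability depends on finding suitable configurations for the rule (Sub).

We ask: *does the method of that example always work?* That is, can auxiliary parameters and substitution replace quantified cuts?

The Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem does not settle this. It gives an invariant $\exists g\,I(s,g)$, but the calculus cannot open the quantifier. To use $I$ itself, a proof must compute the next witness from the present one in a fixed number of arithmetic operations. It must do so from every solution of $I$, intended or not.

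### 1.2 Illustration of Main Idea

For the negative answer, we run Euclid's algorithm on an input with many independent infinite quotients. The sign of every nonzero value is then, up to a fixed sign, a product of signs of quotients. A sequent records boundedly many such products, so some quotients can change sign without the proof noticing.

For the positive answer, we store the history of the run in one integer. Checking and extending it are $\mathrm{TC}^0$ operations. These become expressions once $n$-th powers are available, where $n$ bounds the length of the history. A point on an elliptic curve and two Pell solutions form a counter that supplies the powers, certifies itself without quantifiers, and doubles $n$ in a fixed number of operations. It remains to start the counter above the length of the input, and the change of parameters does this.

### 1.3 Main Contributions

In the setting of Section 2, we prove the following.

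- Quantifier-free cuts are incomplete, with an explicit counterexample (Theorem 1).
- Atomic cuts are complete for partial correctness after a fixed change of parameters. They are complete without it for linear programs and for parameter-free configurations (Theorem 2).
- Every program has an exact quadratic invariant with primitive recursive initialization and arithmetic updates (Theorem 3).

Section 3 states these theorems, and Sections 4 and 5 prove them. Sections 6 and 7 discuss related and future work. Two propositions used in Section 5 are proved in the appendix.

## 2 The While Domain of $DL_p$

### 2.1 Programs, Configurations and Formulas

*Expressions* are built from variables and integers by $+,-,\times,/$. Division rounds down, and $a/0=0$. Atomic formulas are inequalities $e_1\le e_2$. A *term function* is a function $\mathbb Z^k\to\mathbb Z^l$ defined by expressions. The expression $-(a/(a^2+1))$ equals $1$ for $a<0$ and $0$ otherwise, so term functions are closed under definition by quantifier-free cases.

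We separate *program variables* from *parameters*. Programs are built from assignments, sequencing, conditionals and loops. They contain only program variables and have quantifier-free guards. A program is *linear* if it has no division and each product in it has a constant factor. A *configuration* assigns to every program variable an expression in the parameters. A *Hoare sequent* has the form
$$\Gamma\Rightarrow\sigma:[\alpha]\phi,$$
where $\phi$ and the members of $\Gamma$ are arbitrary first-order formulas, and $\Gamma$ mentions no program variable.

Under the operational semantics of [17], a program has finitely many *residuals*, the programs left to run after some steps. The terminated program is $\downarrow$. Each residual $\beta\ne\,\downarrow$ has finitely many *moves* $(\gamma,U,\beta')$: if $\gamma$ holds, perform the update $U$ and continue with $\beta'$. The guards $\gamma$ are quantifier-free, exclusive and exhaustive.

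### 2.2 The Cyclic Proof System

We use the rules of [17]. The execution rule is
$$\frac{\{\Gamma,\sigma(\gamma)\Rightarrow U(\sigma):[\beta']\phi,\Delta\}_{(\gamma,U,\beta')}}{\Gamma\Rightarrow\sigma:[\beta]\phi,\Delta}\ ([\alpha]).$$
The version printed in [17] is sound only when the context decides the guards, and the example there first splits cases by a cut. We have built that case split into the rule. The other rules are as follows.

- $([\downarrow])$ reduces $\sigma:[\downarrow]\phi$ to $\sigma:\phi$, and (Int) reduces a modality-free $\sigma:\phi$ to $\sigma(\phi)$.
- (Ter) closes any valid first-order sequent.
- (Sub) infers from a sequent any instance obtained by replacing parameters with expressions in parameters.
- There are (ax), (Cut), weakening, contraction, the propositional rules, and rules moving labels through $\neg$ and $\wedge$.

A *cyclic proof* is a finite derivation whose open leaves are linked to identical ancestors. Every infinite path must carry a *progressive trace*, a chain of corresponding formula occurrences that is principal in $([\alpha])$ infinitely often.

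A cut is *quantifier-free* if its formula has neither quantifiers nor modalities, and *atomic* if its formula is an inequality.

Consider a proof of a Hoare sequent with modality-free cuts. Each formula in it is either modality-free (*static*) or a formula $\tau:[\beta]\psi$ on the right (a *goal*). Such a proof is sound. A counter-model of the root would propagate along an infinite path. All goals on this path would be false, so their programs would terminate, and the remaining running time would decrease infinitely often along a progressive trace.

## 3 Restricting the Cuts

The following program runs Euclid's algorithm with nearest-integer quotients and counts the negative ones.

```
Count(c):  c := 0;  x := a;  y := b;
           while y ≠ 0 do
               q := (2x + y)/(2y);  z := x − q·y;  x := y;  y := z;
               if q < 0 then c := c + 1 else c := c end
           end
```

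Let $\sigma_{id}$ map the program variables to distinct parameters, and put
$$\nu_E\ =_{df}\ \cdot\Rightarrow\sigma_{id}:[\mathit{Count}(c);\mathit{Count}(d)]\ c=d .$$
This sequent is valid, because the same computation is performed twice.

**Theorem 1 (Incompleteness).** *The sequent $\nu_E$ has a cyclic proof, but none in which all cuts are quantifier-free.*

**Theorem 2 (Completeness).** *For each $k\ge1$ there is a surjective term function $\theta:\mathbb Z^r\to\mathbb Z^k$ such that the following hold for every Hoare sequent $\nu=(\Gamma\Rightarrow\sigma:[\alpha]\phi)$ with parameters among $v=(v_1,\dots,v_k)$.*

*(a) $\nu$ is valid iff $\nu[\theta(w)/v]$ has a cyclic proof with only atomic cuts.*

*(b) If $\alpha$ is linear or $\sigma$ contains no parameters, then $\nu$ is valid iff $\nu$ itself has such a proof.*

Both $\sigma_{id}$ and $\sigma_{id}[\theta(w)/v]$ take every store as a value, so both are *free* configurations in the sense of [17]. Labelling a Hoare triple with either one preserves its validity. With the second label atomic cuts prove every valid triple, and with the first they do not.

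Number the residuals $\beta_0=\alpha,\beta_1,\dots$. A *state* $s=(\ell,y)$ consists of a residual number and a store. Let $F$ be the one-step map, taken to be the identity on terminated or ill-formed states, and let $\iota(v)=(0,\sigma(v))$. Both are term functions.

**Definition 1 (Certificates).** A *certificate* for $(\alpha,\sigma)$ consists of a formula $I(v,s,g)$, a term function $\eta$ and a function $g_0$ such that, over $\mathbb Z$:

- (C1) $I(v,\iota(v),g_0(v))$ holds;
- (C2) $I(v,s,g)$ implies $I(v,F(s),\eta(v,s,g))$;
- (C3) $I(v,s,g)$ implies $s=F^t(\iota(v))$ for some $t\ge0$.

**Theorem 3 (Quadratic Invariants).** *Every $(\alpha,\sigma)$ has a certificate in which $I$ is a conjunction of polynomial inequalities of degree at most two and $g_0$ is primitive recursive. If $\alpha$ is linear or $\sigma$ contains no parameters, $g_0$ can be taken to be a term function.*

The formula $\exists g\,I$ defines exactly the reachable states. Degree two is therefore optimal, since a loop can enumerate the squares, which are not Presburger definable.

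## 4 Case Study: Euclid's Algorithm

### 4.1 A Ring with Many Orderings

Fix $t\ge1$. Put $K_0=\mathbb Q$ and $R_0=\mathbb Z$, and for $1\le i\le t$ put
$$K_i=K_{i-1}(T_i),\qquad R_i=R_{i-1}+T_iK_{i-1}[T_i].$$
Then $R_i$ is a ring with fraction field $K_i$. Write $R=R_t$.

For $\varepsilon\in\{\pm1\}^t$, order $K_t$ so that $\varepsilon_iT_i$ exceeds every element of $K_{i-1}$. Taking leading terms repeatedly shows that each nonzero $f\in K_t$ satisfies
$$\operatorname{sign}_\varepsilon f=\pm\prod_{i\in A(f)}\varepsilon_i, \tag{1}$$
where neither the set $A(f)$ nor the sign $\pm$ depends on $\varepsilon$.

Every $f\in K_i$ has an integer part in $R_i$, by induction on $i$. Write $f=p+\lambda+r$, with $p\in T_iK_{i-1}[T_i]$, $\lambda\in K_{i-1}$, and $r$ zero or of negative degree in $T_i$. The integer part is $p+\lfloor\lambda\rfloor$, decreased by one if $\lambda\in R_{i-1}$ and $r<0$. It is unique because no element of $R$ lies strictly between $0$ and $1$. So expressions, quantifier-free formulas and programs can be evaluated in $(R,\varepsilon)$.

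Given finitely many expressions and quantifier-free formulas and a valuation in $(R,\varepsilon)$, their *test set* consists of:

- the value of $e_2-e_1$, for each atom $e_1\le e_2$;
- the elements $a_2$, $a_1-wa_2$ and $a_1-(w+1)a_2$, for each subexpression $e_1/e_2$, where $a_1,a_2,w$ are the values of $e_1,e_2,e_1/e_2$.

The signs of these elements witness every truth value and every quotient.

**Lemma 1.** *(a) If $\varepsilon'$ gives the test set the same signs as $\varepsilon$, then all the values and truth values concerned are the same in $(R,\varepsilon')$.*

*(b) Every quantifier-free formula valid in $\mathbb Z$ is valid in $(R,\varepsilon)$.*

*Proof.* Part (a) follows by induction on expressions.

For (b), we show that every finite $B\subseteq R_i$ admits a homomorphism $\mathbb Z[B]\to\mathbb Z$ preserving the signs of the elements of $B$. View these elements as polynomials in $T_i$, and let $D\in R_{i-1}$ be a common denominator of their coefficients. Since $R_{i-1}$ is cofinal in $K_{i-1}$, we can choose $N\in R_{i-1}$ with $\varepsilon_iND$ so large that the substitution $T_i\mapsto ND$ preserves all signs on $B$. This substitution maps $B$ into $R_{i-1}$, and induction on $i$ applies.

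Now take $B$ to be the test set of a counterexample together with the values of all its subexpressions. Its image is a counterexample in $\mathbb Z$. ∎

### 4.2 Runs over the Ring

Define $r_{t+1}=0$, $r_t=1$ and $r_{i-1}=T_ir_i+r_{i+1}$ for $i=t,\dots,1$. In every ordering, downward induction gives $|r_{i+1}|<|r_i|/2$ for $1\le i\le t$. Hence $\lfloor r_{i-1}/r_i+1/2\rfloor=T_i$. So on input $a=r_0$, $b=r_1$, the program *Count* makes exactly $t$ rounds, with $q=T_i$ in round $i$. Only the outcomes of the tests $q<0$ depend on $\varepsilon$.

Run $\mathit{Count}(c);\mathit{Count}(d)$ on this input, with the other variables initially $0$, and answer each test $q<0$ arbitrarily. Call the states so reached *pseudo-states*. Their set is independent of $\varepsilon$ and closed under execution in $(R,\varepsilon)$. The number of steps from a pseudo-state to termination, its *rank*, is also independent of $\varepsilon$.

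A pseudo-state is *late* if the first loop has been exited. For a late pseudo-state there are integers $j,\delta$ such that, for every $\varepsilon$, execution in $(R,\varepsilon)$ ends with $c=d$ iff
$$\#\{i>j:\varepsilon_i=-1\}=\delta. \tag{2}$$
Here $j$ is the number of sign tests already made in the second loop. In particular, $j=0$ immediately after the first loop.

### 4.3 Proof of Theorem 1

Section 5.3 gives a proof of $\nu_E$ with quantified cuts. Suppose that $\Pi$ is a proof with only quantifier-free cuts. Its static formulas are quantifier-free, and its goals have the form $\tau:[\beta]\,c=d$.

The test set of a sequent is that of its static formulas, with labels applied, and of its configuration entries. Let $m$ bound the size of these test sets in $\Pi$. Let $h\ge1$ bound the number of goals in a sequent; contraction may produce several. Take $t=2^{m+2}h(h+1)$.

A *position* consists of a node of $\Pi$, a valuation in $R$ and an ordering $\varepsilon$. It is *good* if:

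1. the static formulas on the left are true, and those on the right are false;
2. every goal denotes a pseudo-state;
3. every late goal is false.

The root has a good position, given by the input of Section 4.2. No good position lies at (ax), or, by Lemma 1(b), at (Ter). We show that a good position always leads to a good position at a premise. In this passage each goal keeps its pseudo-state, except that the principal goal of $([\alpha])$ advances one step.

For (Cut) and the structural, propositional and label rules, choose the premise as in the usual soundness proof. For (Sub), give each parameter of the premise the value of the expression substituted for it. For $([\downarrow])$, the principal goal is late and hence false, so the resulting static formula is false.

For $([\alpha])$, choose the move whose guard is true. The new position is good unless the principal goal has just become late and is true. In that case we change the ordering.

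Call two indices $i,i'\le t$ equivalent if:

- $\varepsilon_i=\varepsilon_{i'}$;
- they belong to the same sets $A(f)$, for nonzero $f$ in the test set of the premise;
- they lie on the same side of the threshold $j$ of each late goal.

There are at most $2^{m+1}(h+1)$ classes, so some class has at least $2h$ elements. For $1\le k\le h$, consider reversing $\varepsilon_i$ on $2k$ of them. By (1), no sign in the test set changes. By Lemma 1(a), conditions 1 and 2 persist, with the same pseudo-states.

For each late goal, the count in (2) either stays the same for all $k$ or changes by $2k$ in a fixed direction. The principal goal has $j=0$, so it becomes false for every $k$. Each of the at most $h-1$ other late goals was false, and becomes true for at most one $k$. Thus some $k$ gives a good position.

Following back-links, we obtain an infinite path of good positions. Along a progressive trace on this path, the rank never increases and decreases infinitely often. This is impossible. ∎

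By Lemma 1(b), the argument also covers proofs that silently simplify configurations and static formulas by valid identities, as the example in [17] does.

## 5 Completeness of Atomic Cuts

### 5.1 Powers and a Counter

A *power term* is an expression in a distinguished variable $n$ and other variables, which may also use the operation $a\mapsto a^n$.

Throughout, $\mathrm{TC}^0$ means DLOGTIME-uniform $\mathrm{TC}^0$. We use two known facts. It coincides with first-order logic with order, addition, multiplication and counting on bit positions [3]. It contains iterated addition, iterated multiplication and division of binary integers [8].

**Proposition 1.** *Let $c\ge1$, and let $f(n,V)$ be an integer-valued $\mathrm{TC}^0$ function of a unary number $n$ and a tuple $V$ of binary integers. Some power term equals $f(n,V)$ whenever $n\ge2$ and all $|V_i|\le2^{n^c}$.*

**Proposition 2 (A Self-Certifying Counter).** *For each $c\ge1$ there is a quantifier-free formula $E(n,u)$, implying $n\ge2$, such that:*

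1. *from any $n\ge2$, a tuple $u$ with $E(n,u)$ can be computed primitive recursively;*
2. *a term function maps every solution $(n,u)$ of $E$ to a solution $(2n,u')$;*
3. *a term function of $(a,n,u)$ equals $a^n$ whenever $E(n,u)$ and $|a|\le2^{n^c}$.*

Both are proved in the appendix. On arguments bounded by $2^{n^c}$, all subterms of a fixed power term are bounded by $2^{n^{c'}}$ for some $c'$. Applying Proposition 2 with $c'$ gives the following principle.

> (∗) Given $c$ and finitely many $\mathrm{TC}^0$ functions $f(n,V)$, the counter can be chosen so that each of them agrees with a term function of $(V,n,u)$ whenever $E(n,u)$ holds and all $|V_i|\le2^{n^c}$.

### 5.2 Proof of Theorem 3

We first find certificates in which $I$ is merely quantifier-free.

**Arbitrary programs.** Code a nonempty list $s_0,\dots,s_t$ of states as a natural number $H$, using signed binary numerals and separators. The following are in $\mathrm{TC}^0$:

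- the predicate $\mathit{Valid}(H)$, saying that $H$ is a code and $s_{i+1}=F(s_i)$ for all $i<t$;
- the first and last entries, $\mathit{First}(H)$ and $\mathit{Last}(H)$;
- the code $\mathit{Next}(H)$ obtained by appending $F(s_t)$.

Indeed, counting separators locates the entries, and $F$ is a fixed term function, which can be evaluated on all entries in parallel.

A term function increases bit length by at most a constant factor. So for some constant $e$, the code $\mathit{Next}(H)$ is at most $2^e$ times as long as $H$. Put $g=(H,n,u)$, and let $I$ be
$$E(n,u)\wedge 0\le H<2^n\wedge\mathit{Valid}(H)\wedge\mathit{First}(H)=\iota(v)\wedge\mathit{Last}(H)=s.$$
By (∗), this can be written without quantifiers, and it gives (C3).

The update $\eta$ computes $\mathit{Next}(H)$ using the present counter and then doubles the counter $e$ times. This gives (C2).

For (C1), let $g_0(v)$ consist of the code of the one-element list $\iota(v)$ and a counter above its length. This is primitive recursive, and it is constant if $\sigma$ has no parameters.

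**Linear programs.** Put $z=(1,\sigma(v))\in\mathbb Z^D$. We replace $z$ by small data, using the rounding method of Frank and Tardos [7].

Let $\mu=\|z\|_\infty$, $N=4n$ and $L=N^{D+1}$. The vector $\zeta=\lfloor Lz/\mu\rfloor$ has entries bounded by $L$. By Dirichlet's theorem there are $1\le q\le N^D$ and $p\in\mathbb Z^D$ with $\|q\zeta/L-p\|_\infty\le1/N$. The lexicographically least such pair is a $\mathrm{TC}^0$ function of $(n,\zeta)$, since there are polynomially many candidates.

The vector $z'=qz-\mu p$ satisfies $\|z'\|_\infty\le\mu/(2n)$. For an integer vector $\lambda$ with $\|\lambda\|_1\le n$, we have
$$q\,\lambda\cdot z=\mu\,\lambda\cdot p+\lambda\cdot z',\qquad|\lambda\cdot z'|\le\mu/2.$$
So $\lambda\cdot z$ has the sign of $\lambda\cdot p$ if that is nonzero, and the sign of $\lambda\cdot z'$ otherwise. Moreover, $z'_i=0$ whenever $z_i\in\{0,\pm\mu\}$, so $z'$ has smaller support than $z$.

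Repeat this $D$ times, taking $p=0$ once the vector is zero. We obtain polynomially bounded vectors $p_1,\dots,p_D$ that determine all these signs. By (∗), they are term functions of $(z,n,u)$. The possibly large vector $z$ is touched only by ordinary arithmetic.

Now let $H$ code a list of pairs $(\ell_i,A_i)$, where $A_i$ is an integer matrix and $A_iz$ represents $(1,y_i)$ for the $i$-th store $y_i$. For a suitable constant $C$, the guards at entry $i$ test signs of forms $\lambda\cdot z$ with $\|\lambda\|_1\le C\|A_i\|$. Here $\|A\|$ is the sum of the absolute values of the entries of $A$.

Let $I$ say that:

- $E(n,u)$ holds, $0\le H<2^n$, and $C\|A_i\|\le n$ for all $i$;
- the list starts with $(0,\mathrm{Id})$, and each entry yields the next by the move that its guards select;
- the last entry, applied to $z$, gives $s$.

Checking the list, reading its last entry and extending it are $\mathrm{TC}^0$ in $(n,H,p_1,\dots,p_D)$. So (∗) applies again. One step increases the length of $H$ and the largest norm by at most a constant factor, which a fixed number of counter doublings absorbs. The selected moves are the true ones for both the old and the new $n$. Thus (C2) and (C3) hold, and (C1) holds with a constant $g_0$.

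**Reduction to degree two.** Write $I$ as $\chi=1$ for an expression $\chi$, and add an auxiliary variable for every subexpression of $\chi$. Sums, differences and products give equations of degree at most two. For a quotient $y=a/b$, add two more variables $r,o$ with
$$r=a-yb,\qquad ob=0,\qquad oy=0,\qquad 0\le rb<b^2+o.$$
These conditions force $y=a/b$. They are satisfied by taking $o=1$ if $b=0$ and $o=0$ otherwise. The intended values of all new variables are term functions of the old variables, so we extend $\eta$ and $g_0$ by computing them. ∎

### 5.3 Proof of Theorem 2

**Lemma 2.** *For each $k\ge1$ there is a surjective term function $\theta:\mathbb Z^r\to\mathbb Z^k$ such that $f\circ\theta$ is a term function for every primitive recursive $f:\mathbb Z^k\to\mathbb Z$.*

*Proof.* By taking differences, it suffices to treat nonnegative functions. Enumerate them effectively as $f_0,f_1,\dots$. Using Gödel's $\beta$-function, compute from $v$ natural numbers $A(v),B(v)$ with
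$$A(v)\bmod(1+(e+1)B(v))=f_e(v)\qquad\text{for all }e\le\|v\|_1.$$
By DPRM [6], the graph of $(A,B)$ is the projection of the integer zeros $w=(v,A,B,y)$ of a polynomial.

Let $\pi(w)=w$ if $w$ is such a zero, and let $\pi(w)$ be one fixed zero otherwise. This is a term function. Its $v$-component $\theta$ is surjective. The displayed remainder, read from $\pi(w)$, gives $f_e(\theta(w))$ unless $\|\theta(w)\|_1<e$. The finitely many exceptional values of $\theta(w)$ are handled by cases. ∎

*Proof of Theorem 2.* The "if" directions follow from soundness and the surjectivity of $\theta$.

Conversely, let $\nu$ be valid, and take a certificate from Theorem 3. With fresh parameters $y,g$, and $x$ the program variables, define for each residual the sequent
$$N_\ell:\qquad\Gamma,\ I(v,(\ell,y),g)\ \Rightarrow\ \{x\mapsto y\}:[\beta_\ell]\phi,$$
where the inequalities of $I$ are listed separately.

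If $\beta_\ell=\,\downarrow$, apply $([\downarrow])$, (Int) and (Ter). The last step is justified by (C3) and the validity of $\nu$.

Otherwise, apply $([\alpha])$. In the premise for the move $(\gamma,U,\beta_{\ell'})$, cut successively on the inequalities of
$$I\big(v,(\ell',U(y)),\eta(v,(\ell,y),g)\big).$$
By (C2), each side branch closes by weakening and (Ter). Weaken away the guard and the old inequalities. What remains is literally a substitution instance of $N_{\ell'}$, so (Sub) leads to $N_{\ell'}$.

Unfold these derivations until some $N_\ell$ repeats on each open branch. Every cycle applies $([\alpha])$ to the unique goal, so this is a cyclic proof of $N_0$.

In case (b), $g_0$ is a term function. Starting from $\nu$, cut on the inequalities of $I(v,\iota(v),g_0(v))$, which are valid by (C1). The result is an instance of $N_0$. In case (a), do the same with $\theta(w)$ in place of $v$, using Lemma 2 to express $g_0\circ\theta$. ∎

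The same derivation works when $I$ is a quantified arithmetic definition of reachability and $g$ is empty. This supplies the proof of $\nu_E$ asserted in Theorem 1.

## 6 Related Work

The closest classical result is due to Apt, Bergstra and Meertens [2]. They show that recursive assertions are incomplete for Hoare logic, but become complete with an auxiliary variable. Theorem 3 lowers recursive assertions to conjunctions of quadratic inequalities, while keeping the updates arithmetic. Theorem 1 shows that the initialization cannot always be made arithmetic as well.

Zhang's sequel [18] proves completeness of $DL_p$ under an assumption on loop programs. Our question concerns which cuts are needed. Failure of cut elimination is known for cyclic proofs with inductive definitions [12]. Das [5] uses consistency statements to show that cuts of bounded complexity are insufficient in cyclic arithmetic. Such an argument is unavailable here, where every valid arithmetic sequent is an axiom.

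Several ingredients come from elsewhere. The rings of Section 4 follow the pattern of Shepherdson's models [14] and of the lower bounds for integer division in [10]. The use of (1) adapts the fan argument of real algebraic geometry, which shows that an orthant needs many defining inequalities [1].

Bounding Pell indices by heights on a rank-one elliptic curve is the key idea of OpenAI's single-fold Diophantine representation theorem [13], simplified by Cantone and Omodeo [4]. Proposition 2 adds that all witnesses can be updated by fixed expressions, starting from any solution. Its point update is Montgomery's ladder [11].

Proposition 1 is a variant of Volkov's description of $\mathrm{TC}^0$ [16]. His description uses bitwise conjunction, which the While domain lacks, so we include a proof. Evaluating a polynomial by one remainder is a device of Bshouty (see [9]).

## 7 Some Discussions & Future Work

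Auxiliary parameters can follow any computation in real time once they are suitably initialized. The only obstruction to atomic cuts is therefore the initialization, and one change of parameters removes it for all programs.

These results are relative to the arithmetic rule (Ter), and the constructed expressions are far too large for practical use. We have not treated total correctness, nested modalities or cuts on dynamic formulas. It also remains open which nonlinear programs have quantifier-free certificates with arithmetic initialization.

## A Other Propositions and Proofs

### A.1 Proof of Proposition 1

Sizes called *polynomial* are polynomials in $n$ with natural coefficients. Raising to such an exponent is a power term. We use $0^0=1$, and write $[z^j]f$ for a coefficient of $f$.

**Step 1: explicit polynomials.** Call a family $f_n\in\mathbb Q[x_1,\dots,x_k]$ *explicit* if:

- its degree is polynomially bounded, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}(n)}$;
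- a nonzero power term $D(n)$ is a common denominator of its coefficients;
- power terms compute a fraction for $f_n(x)$ from any fractions $x_i=a_i/b_i$.

Explicit families are closed under ring operations, composition and polynomial powers. They include the geometric sums $\sum_{j<p(n)}z^j$ for polynomial $p$.

They are also closed under taking $[z^j]f(x,z)$ for polynomial $j$. Let $d$ bound the degree and put $B=D(n)(\prod b_i)^d$, so that $Bf(x,z)\in\mathbb Z[z]$. For a large constant $c$, the number $Y=(2+\sum(a_i^2+b_i^2))^{n^c}$ exceeds four times the sum of the absolute values of its coefficients. With $U=Bf(x,Y)$ and $\lfloor\cdot\rceil$ denoting the nearest integer,
$$B\,[z^j]f=\lfloor U/Y^j\rceil-Y\lfloor U/Y^{j+1}\rceil .$$

We need two further constructions.

*(i) Step functions.* Let $b\in\{0,2\}$, and let $M$ and $1/\delta$ be polynomial. For polynomial $L$, the family
$$S(x)=[z^{ML}]\Big(\frac xM+\Big(1-\frac xM\Big)z\Big)^{ML}\sum_{j<L}z^j\sum_{i<M}(bz^L)^i$$
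is explicit. For real $x\in[0,M]$, it is the expectation of $b^{\lfloor J/L\rfloor}1_{J<ML}$, where $J$ is binomial with $ML$ trials and mean $xL$. If $x$ is at distance at least $\delta$ from $\mathbb Z$, Hoeffding's inequality gives
$$|S(x)-b^{\lfloor x\rfloor}|\le2^{M+1}\exp(-2\delta^2L/M).$$
A suitable $L$ makes this smaller than any prescribed $2^{-\mathrm{poly}(n)}$.

*(ii) Summation.* For polynomial $m\ge2$, put $\xi_i=\cos((2i+1)\pi/2m)$ for $0\le i<m$. If $f$ is explicit, so is $\sum_if(x,\xi_i)$. To see this, let $d=4md_0$, where the polynomial $d_0$ bounds the degree. Summing over the roots of $z^{2m}=-1$ gives
$$\sum_if(x,\xi_i)=m\,[z^{2d}]\Big(z^df\Big(x,\frac{z+z^{-1}}2\Big)\sum_{j=0}^{d/m}(-z^{2m})^j\Big).$$
The bracketed expression is a polynomial, and coefficient extraction evaluates it only at a positive $z$.

**Step 2: functions of $n$ alone.** Consider integer arrays $a_n(i_1,\dots,i_k)$, with indices below $m$ and entries bounded by $2^{\mathrm{poly}(n)}$. Call an array *approximable* if, for every polynomial $p$, some explicit $f$ satisfies
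$$|f_n(\xi_{i_1},\dots,\xi_{i_k})-a_n(i_1,\dots,i_k)|\le2^{-p(n)}$$
at all indices.

These arrays include $1$ and $n$. They are closed under ring operations and, by (ii), under summation over an index. If $a$ is approximable, nonnegative and polynomially bounded, then $0^a$ and $2^a$ are approximable: apply (i) to $f+1/2$ with $\delta=1/4$.

The $\xi_i$ decrease, with gaps $2\sin((i+1)\pi/m)\sin(\pi/2m)\ge4/m^2$. Apply (i), with $b=0$, $M=2$ and $\delta=1/(2m^2)$, to $1+(\xi_i-\xi_j)/4+\delta$. This shows that the indicator of $j<i$ is approximable. Summing over $j$, so is the index $i$ itself. Equality of polynomially bounded arrays is tested by $0^{(a-a')^2}$.

Hence the indicator of every relation definable with order, addition, multiplication and counting is approximable. If $K(n)\in\mathbb N$ is a $\mathrm{TC}^0$ function of unary $n$, its bits form such a relation for a large enough $m$. So $K(n)=\sum_{i<m}2^i\,\mathrm{bit}_i(K(n))$ is approximable. Rounding an approximation with error at most $1/4$ expresses $K$ as a power term.

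**Step 3: table look-up.** Let $w(n,p,r)\in\mathbb N$ be a $\mathrm{TC}^0$ function of unary arguments, and let $m$ be polynomial. We claim that
$$\Sigma(V)=\sum_{p\le m\text{ prime}}w(n,p,V\bmod p)$$
is given by a power term on any range $0\le V<2^{\mathrm{poly}(n)}$.

Choose a polynomial $k$ such that always $\Sigma(V)<2^k$. Put $e=2(k+m)$, $D=(m!)^e$ and $c_{p,r}=\lceil p^ew(n,p,r)/2^k\rceil$. Define
$$G(T)=\sum_{p\le m\text{ prime}}\ \sum_{r<p}c_{p,r}\,\frac D{p^e}\,\big((T-r)^{(p-1)e}-1\big)^e\in\mathbb Z[T].$$
By Fermat's theorem, the last factor at $T=V$ is congruent modulo $p^e$ to $1$ if $V\equiv r\pmod p$, and to $0$ otherwise. Thus, modulo $1$,
$$\frac{G(V)}D\equiv\sum_p\frac{c_{p,V\bmod p}}{p^e}\in\Big[\frac{\Sigma(V)}{2^k},\frac{\Sigma(V)+1}{2^k}\Big),$$
because $m2^{-e}<2^{-k}$. Hence $\Sigma(V)=\lfloor2^k(G(V)\bmod D)/D\rfloor$.

Take $Z=2^{n^c}$, with $c$ so large that $0\le G(V)<Z-V$ throughout the range. Then $G(V)=G(Z)\bmod(Z-V)$. Both $D$ and $G(Z)$ are $\mathrm{TC}^0$ functions of $n$ alone, so Step 2 proves the claim.

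**Step 4: circuits.** Treat the positive and negative parts of $f$ separately, and pack the arguments into one natural number $V<2^{\mathrm{poly}(n)}$ by a power term. Chinese remaindering is in $\mathrm{TC}^0$. So $f$ is computed by a uniform constant-depth threshold circuit whose inputs are the bits "$V\equiv r\pmod p$", for polynomially many small primes $p$. Make the circuit layered, with the outputs in the last layer. The value of each gate depends only on its number of true inputs.

Assign to the gates $g$ the consecutive primes $p_g$ above the largest fan-in. Put $e_g=(\prod_{h\ne g}p_h)^{p_g-1}$, which is $1$ modulo $p_g$ and $0$ modulo every other $p_h$. Let
$$V_\ell=\sum_{g\text{ in layer }\ell}(\text{number of true inputs of }g)\,e_g .$$
Then $V_\ell\bmod p_g$ determines the value of each gate $g$ in layer $\ell$.

Each of the maps $V\mapsto V_1$, $V_\ell\mapsto V_{\ell+1}$ and $V_{\mathrm{last}}\mapsto f$ is a look-up as in Step 3. A true input bit or gate contributes the sum of $e_h$ over the gates $h$ that read it, and a true output gate contributes its power of two. These weights are in $\mathrm{TC}^0$. Composing the constantly many look-ups proves the proposition. ∎

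### A.2 Proof of Proposition 2

**The curve.** Let $\mathcal E$ be the curve $y^2=x^3-2x$, and let $P=(-1,1)$. The group $\mathcal E(\mathbb Q)$ has rank at most one [15, Prop. X.6.1]. The point $P$ has infinite order, because $x(2P)=9/4$ is not an integer. So every rational point $Q$ equals $kP$ in $\mathcal E(\mathbb Q)\otimes\mathbb Q$ for a unique $k\in\mathbb Q$.

Let $W(Q)=\max(|a|,|b|)$, where $x(Q)=(a:b)$ in lowest terms. By the theory of the canonical height [15, Thm. VIII.9.3], there are constants $h,\kappa>0$ with
$$|\log W(Q)-hk^2|\le\kappa. \tag{3}$$

The map $Q\mapsto(x(Q),x(Q+P))$ is injective, since $2P\ne O$. Its image is a closed curve $\mathcal C\subset\mathbb P^1\times\mathbb P^1$ defined over $\mathbb Q$. By Galois invariance, rational points of $\mathcal C$ come from rational $Q$.

A *code* of $Q$ consists of integers $a,b,a',b'$ representing its image, together with integers $r,s,r',s'$ satisfying $ra+sb=r'a'+s'b'=1$. Being a code is a system of polynomial equations. The heights $W=W(Q)$ and $W'=W(Q+P)$ are term functions of the code.

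**Doubling a code.** The addition formulas give
$$x(2Q)=\big((a^2+2b^2)^2:4ab(a^2-2b^2)\big),$$
$$x(2Q+P)=\big(-(aa'+2bb')^2:(ab'-a'b)^2\big).$$
Neither pair vanishes simultaneously at a complex solution of the code equations. For the first pair this is immediate. For the second, $ab'=a'b$ forces $2Q=-P$. Then $aa'+2bb'=0$ would give $a^2+2b^2=0$, hence $x(2Q)=0\ne-1$.

So for either pair $(G_1,G_2)$, the Nullstellensatz gives integer polynomials $B_1,B_2$ and an integer $d>0$ with $B_1G_1+B_2G_2=d$ on all codes. Thus $\gamma=\gcd(G_1,G_2)$ divides $d$. The residues of $G_1,G_2$ modulo $d$ determine $\gamma$, and determine integers $u_1,u_2$ with $u_1G_1+u_2G_2\equiv\gamma\pmod d$. Putting $m=(\gamma-u_1G_1-u_2G_2)/d$, we get
$$(u_1+mB_1)\frac{G_1}\gamma+(u_2+mB_2)\frac{G_2}\gamma=1.$$
There are finitely many residue cases, so a term function maps each code of $Q$ to a code of $2Q$.

**Pell pairs.** For $X\ge2$, the natural solutions of $C^2-(X^2-1)S^2=1$ are given by
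$$C+S\sqrt{X^2-1}=(X+\sqrt{X^2-1})^j,\qquad j\ge0.$$
We call $j$ the *index*. The following facts are classical [6]:
$$X^j\le C\le(2X)^j,\qquad S\equiv j\pmod{X-1},$$
$$C-(X-a)S\equiv a^j\pmod{2aX-a^2-1}. \tag{4}$$

Fix an integer $K$ such that $\log K\ge h+6\kappa+1$ and $(\log X)/(4h)<X-1$ for all $X\ge K$. A *clock* is a code together with an integer $X$ satisfying
$$KW\le W',\qquad KW'\le XW.$$
A *pair* for the clock is a Pell solution $(C,S)$ for $X$ with $KC\le W$. These conditions are quantifier-free, and they imply $X\ge K^2$.

Put $\Delta=\log(W'/W)$. By (3), $|\Delta-h(2k+1)|\le2\kappa$. The clock inequalities therefore give $0\le2hk\le\log X$. For a pair of index $j$,
$$j\log X\le\log W-\log K\le hk^2\le(\log X)^2/(4h).$$
Thus $j\le(\log X)/(4h)<X-1$, and so
$$j=S\bmod(X-1),\qquad X\ge e^{4hj}. \tag{5}$$

**Ticks.** A *tick* replaces $Q$ by $2Q$, $X$ by $2X^2-1$, and each pair by $(2C^2-1,\ CS/X)$. The new pair is the Pell solution of the same index for the new $X$. A tick may then double the index of a pair once, by $(C,S)\mapsto(2C^2-1,\ 2CS)$. All of this is a term function.

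A tick preserves the conditions. Mark new values with a star. From (3),
$$|\Delta^*-(2\Delta-h)|\le6\kappa,\qquad W^*\ge e^{-5\kappa}W^4.$$
Also $X^*\ge X^2$ and $C^*\le8C^4$. By the choice of $K$,
$$\Delta^*\ge2\log K-h-6\kappa\ge\log K,$$
$$\log X^*\ge2\log K+2\Delta\ge\log K+\Delta^*,$$
$$KC^*\le8W^4/K^3\le W^*.$$

**The counter.** Fix an integer $\lambda\ge1/h$. Let $E(n,u)$ say that $n\ge2$ and that $u$ is a clock with two pairs, of indices $n$ and $M=\lambda n^{c+1}$. By (5), this is a quantifier-free condition.

For property 1, take $Q=kP$ and $X=K\lceil W'/W\rceil$. Then $\log X=O(k)$, so both Pell solutions have $\log C=O(Mk)$, whereas $\log W\ge hk^2-\kappa$. All inequalities hold when $k$ is a sufficiently large constant multiple of $M$. This construction is primitive recursive.

For property 2, make $c+1$ ticks. Double the index $M$ at each of them, and the index $n$ at exactly one.

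For property 3, (5) gives $X>2^{n^{c+1}}$. If $1\le a\le2^{n^c}$, then $a^n<X\le2aX-a^2-1$. Applying (4) to the pair of index $n$ yields
$$a^n=\big(C-(X-a)S\big)\bmod(2aX-a^2-1).$$
Zero and negative $a$ are handled by cases, using the parity of $n$. ∎
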